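# A Note on When Fitting Values Forces Gaussian Fuzzy Systems to Fit Derivatives in Measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian fuzzy systems can be chosen to approximate a smooth function together with its derivatives. In practice they are often fitted to values alone and differentiated afterwards. We determine the accuracy at which this is justified. If the target has \(r+1\) continuous derivatives and systems with at most \(m\) rules have root mean square error \(o(m^{-r})\) on a cube, then their derivatives up to order \(r\) converge in measure. This holds for any number \(N\) of inputs and for arbitrary centers, widths, weights and consequents. The rate is exact: for every target with \(rN\) continuous derivatives and every \(\delta>0\), a uniform error of \(\delta m^{-r}\) is not enough. No accuracy forces uniform convergence of derivatives. The positive result rests on a lower bound, of optimal order, for the number of rules needed to combine small values with a large derivative.**

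***Index Terms*—Bernstein inequalities, derivatives, fuzzy systems, heat equation, lower bounds.**

## I. INTRODUCTION

The universal approximation property of fuzzy systems extends to derivatives. Landajo, Río and Pérez [9] proved that additive systems with Gaussian membership functions, or with any nonconstant compactly supported one of class \(C^r\), approximate \(C^r\) functions and their derivatives up to order \(r\) uniformly on compact sets. Related results appear in [8] and [5].

These theorems provide *some* system with accurate derivatives. The applications in [9] need more. There a Gaussian system is trained on function values, and elasticities and Lyapunov exponents are read from its derivatives. The authors close by asking whether derivatives can be estimated consistently in this way. For perceptron networks, Gallant and White [6] obtain consistency by imposing a Sobolev bound on the fitted network.

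We study the deterministic part of the question, with no constraint on the parameters: how accurate must an \(m\)-rule system be before its derivatives have to be accurate too? For sufficiently smooth targets and convergence in measure of the derivatives up to order \(r\), the answer is exactly \(o(m^{-r})\). Thus "some system" can be improved to "every system that is accurate enough for its size," provided uniform convergence is given up.

The main tool is an inequality of Bernstein type. Its model is Dolzhenko's estimate for derivatives of rational functions outside a small set [2]; see also Pekarskii [14]. For weighted *sums* of Gaussians, Erdélyi [3] proved Bernstein inequalities when the widths are equal, and Nielsen [13] recently disproved a proposed isotropic inequality in several variables.

For weighted sums, our Theorem 1 could be obtained by counting zeros. The difficulty lies in the denominator of a weighted *average*, since the numerator of the \(r\)th derivative then has on the order of \(m^{r+1}\) terms. The Wronskian zero bounds of Saldanha, Shapiro and Shapiro are linear in the case corresponding to \(r=1\) [15], but have degree \(2r-1\) in general [16]. We obtain linear dependence on \(m\) for every \(r\), with unequal widths allowed, and we know of no earlier inequality of this kind.

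The proof regards each rule as a point source of heat. Kalai, Moitra and Valiant [7] used this idea to count the zeros of Gaussian sums. We count the places where zeros disappear, and show that the system is smooth above regions containing few such places.

Section II fixes notation and Section III states the results. Section IV returns to the two applications of [9], and Section V lists open questions. The theorems are proved in the Appendix.

## II. BASIC NOTIONS

Let \(K=[0,1]^N\); any other box reduces to this one by rescaling. We write \(\operatorname{meas}\) for Lebesgue measure and \(D^\alpha\) for partial derivatives. Throughout, \(r\) is a positive integer. For \(f\) in \(C_0^{r+1}(\mathbb R^N)\), the compactly supported functions of class \(C^{r+1}\), put
\[
\|f\|_{r+1}=\max_{|\alpha|\le r+1}\ \sup_{\mathbb R^N}|D^\alpha f|.
\]
Every function of class \(C^{r+1}\) near \(K\) agrees on \(K\) with such an \(f\).

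Let \(\mathcal G_m\) be the class of functions
\[
A(X)=\frac{\sum_j\beta_j e^{q_j(X)}}{\sum_j e^{q_j(X)}}
\]
with at most \(m\) terms (rules), where \(\beta_j\in\mathbb R\) and the \(q_j\) are real polynomials of degree at most two. We call \(A\) *standard* if each \(e^{q_j}\) is a positive weight times a product of univariate Gaussian membership functions. These are the Gaussian systems of [9]. The class \(\mathcal G_m\) also contains their hyperellipsoidal versions.

A sequence \(g_m\) converges to \(g\) *in measure* if \(\operatorname{meas}\{X\in K:|g_m-g|>\eta\}\to0\) for every \(\eta>0\).

## III. MAIN RESULTS

### A. A Lower Bound on the Number of Rules

**Theorem 1:** There is a constant \(C=C(r,N)\) such that, for all \(A\in\mathcal G_m\), \(|\alpha|=r\) and \(\varepsilon,\eta>0\),
\[
\operatorname{meas}\{X\in K:\ |A|<\varepsilon,\ |D^\alpha A|>\eta\}\le Cm\,(\varepsilon/\eta)^{1/r}.
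\]

*Proof:* See Appendix.

Equivalently, a system that is smaller than \(\varepsilon\) and has an \(r\)th derivative larger than \(\eta\), on a set of measure \(v\), has at least \(C^{-1}v(\eta/\varepsilon)^{1/r}\) rules.

### B. Approximation of a Smooth Target

Theorem 1 does not apply directly to \(A-f\). Replacing \(f\) by a second \(m\)-rule system is not enough either, because the difference is written with \(m^2\) rules. We show that \(f\) can be approximated economically over the denominator of \(A\) itself, which gives the following.

**Theorem 2:** There is a constant \(C=C(r,N)\) such that, for all \(f\in C_0^{r+1}(\mathbb R^N)\), \(A\in\mathcal G_m\), \(|\alpha|=r\) and \(\varepsilon,\eta>0\),
\[
\operatorname{meas}\{X\in K:\ |A-f|<\varepsilon,\ |D^\alpha(A-f)|>\eta\}
\le C\left(\frac{m^r\varepsilon+m^{-1/8}\|f\|_{r+1}}{\eta}\right)^{1/r}.
\]

*Proof:* See Appendix.

**Corollary:** Let \(f\) be of class \(C^{r+1}\) near \(K\), let \(A_m\in\mathcal G_m\), and let \(1\le|\alpha|\le r\).

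1. If \(m^r(A_m-f)\to0\) in measure, then \(D^\alpha A_m\to D^\alpha f\) in measure. This applies whenever the root mean square error on \(K\) is \(o(m^{-r})\).
2. If \(\sup_K|A_m-f|=o(m^{-r})\), then \(\int_K|D^\alpha(A_m-f)|^p\to0\) for \(0<p<1/|\alpha|\).

*Proof:* Use Theorem 2 with \(|\alpha|\) in place of \(r\). For 1), take \(\varepsilon=\delta m^{-r}\), and let first \(m\to\infty\) and then \(\delta\to0\). For 2), take \(\varepsilon=o(m^{-r})\) larger than the uniform error, and integrate the bound on the distribution function. Q.E.D.

### C. Limits to Further Improvement

**Theorem 3:** In 1) and 2), \(c>0\) depends only on \(r\).

1. (Theorem 1 has optimal order.) For \(m\ge m_0(r)\) and all \(\varepsilon,\eta>0\), some standard \(A\in\mathcal G_m\) satisfies
\[
\operatorname{meas}\{X\in K:|A|<\varepsilon,\ |\partial_1^rA|>\eta\}\ge c\min\{1,m(\varepsilon/\eta)^{1/r}\}.
\]
2. (The rate is exact.) Let \(f\) be of class \(C^{rN}\) near \(K\) and let \(\delta>0\). For every large \(m\), some standard \(A_m\in\mathcal G_m\) satisfies
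\[
\sup_K|A_m-f|\le\delta m^{-r},\qquad
\operatorname{meas}\{X\in K:|\partial_1^r(A_m-f)|>c\delta\}\ge c.
\]
3. (Stronger convergence is never forced.) Let \(1/r<p\le\infty\). Adding one rule to a standard system can change it arbitrarily little, uniformly on \(K\), while making \(\|\partial_1^rA\|_{L^p(K)}\) arbitrarily large.
4. (The shape cannot be arbitrary.) There is a membership function \(T\in C_0^\infty(\mathbb R)\) for which certain two-rule weighted averages tend to zero uniformly on \([0,1]\), while their derivatives do not tend to zero in measure.

*Proof:* See Appendix.

**Remark 1:** Theorems 1 and 2 also hold for weighted sums, and for polynomial consequents of bounded degree, with \(C\) depending on that degree. Gaussian Takagi–Sugeno models with such consequents, and models augmented by a linear term, are therefore covered.

**Remark 2:** The threshold \(m^{-r}\) does not depend on \(N\). The proof of Theorem 3 shows that errors \(o(m^{-r})\) are attainable for every target of class \(C^{rN}\).

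## IV. SOME APPLICATIONS

**Example 1) Elasticities:** Consider the production function \(f=2x_1^{0.3}x_2^{0.7}\) of [9] on \([1,10]^2\). If the root mean square error of \(A_m\in\mathcal G_m\) on this square is \(o(1/m)\), the estimated elasticity \(x_2\,\partial_2A_m/A_m\) converges in measure to \(0.7\), whatever the training procedure. By Theorem 3, this can fail when the error is \(\delta/m\).

**Example 2) The Logistic Map:** Let \(f(x)=4x(1-x)\), and let \(\nu\) be its invariant arcsine law. The population version of the Lyapunov estimate in [9] is
\[
\lambda(A)=\int_0^1\log_2|A'|\,d\nu,\qquad \lambda(f)=1.
\]
Define \(\lambda_M\) by truncating the integrand to \([-M,M]\). If the root mean square error is \(o(1/m)\), the Corollary and bounded convergence give \(\lambda_M(A_m)\to\lambda_M(f)\). The latter tends to \(1\) as \(M\to\infty\).

The truncation cannot be omitted. Add to any \(A\) a rule with consequent \(A(1/2)\) and firing strength \(\exp(\Lambda(\delta^2-(x-1/2)^2))\). The uniform change is arbitrarily small if \(\delta\) is small and \(\Lambda\) is then large. The new derivative is \(O(\Lambda)\) on \([0,1]\) and \(O(\Lambda e^{-3\Lambda\delta^2/4})\) for \(|x-1/2|\le\delta/2\). Hence the untruncated estimate tends to \(-\infty\) as \(\Lambda\to\infty\).

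## V. CONCLUDING REMARKS

For sufficiently smooth targets, the product of the fitting error and \(m^r\) decides whether the \(r\)th derivatives of Gaussian fuzzy systems must converge in measure. Consistency of derivative estimates in this sense therefore follows from a sufficiently good risk bound for values.

Three questions are not settled here. The first is whether \(C^{r+1}\) can be weakened to \(C^r\) in the Corollary. The second concerns the endpoint \(p=1/r\). The third is whether Theorem 1 holds for the membership function \(\exp(-1/(1-z^2))\) proposed in [9].

## APPENDIX

Until the proof of Theorem 1 there is a single input. A *Gaussian* is a function \(e^q\), with \(q\) a strictly concave quadratic. A *quotient of size \(m\)* is a function \(P/Q\), where \(Q\) is a sum of \(m'\ge1\) Gaussians, \(P=\sum_i p_iH_i\) with polynomials \(p_i\) and Gaussians \(H_i\), and
\[
m'+\sum_i(1+\deg p_i)\le m.
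\]

Such a quotient is a limit of \(m\)-rule systems, locally uniformly with all derivatives. To see this, replace \(x\) by \((e^{sx}-1)/s\) in each \(p_i\) (compare [12]). Give each resulting Gaussian, with coefficient \(c\), the weight \(s'\) and the consequent \(c/s'\). Give the Gaussians of \(Q\) weight one and consequent zero. Let \(s'\to0\) and then \(s\to0\). We call this the *limit construction*.

Put \(\Phi(x,t)=(4\pi t)^{-1/2}e^{-x^2/4t}\) for \(t>0\), and \(\Phi=0\) for \(t\le0\). A Gaussian \(c\,\Phi(x-\mu,v)\) extends to the function \(c\,\Phi(x-\mu,v+t)\). The extension is smooth and solves \(F_t=F_{xx}\) away from its *source* \((\mu,-v)\). Sums are extended term by term.

We use the standard *interior estimate* [4, Sec. 2.3, Th. 9]. If \(F_t=F_{xx}\) on \([-\rho,\rho]\times[-\rho^2,0]\), then each derivative of \(F\) is bounded on \([-\rho/2,\rho/2]\times[-\rho^2/4,0]\) by a multiple of the \(L^1\) norm of \(F\) on the larger rectangle. The multiple depends only on \(\rho\) and the order.

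The first lemma is Sturm's zero-number argument in the presence of sources; compare [1] and [7].

**Lemma 1:** Let \(F\) extend a combination of \(m\) Gaussians with distinct sources and nonzero coefficients, and let \(t_0\) be the earliest source time. Suppose that at each later source the sum of the strictly older terms is nonzero. Then \(F(\cdot,0)\) has at most \(2m\) zeros, and \(F=F_x=0\) at no more than \(m\) points with \(t>t_0\).

*Proof:* For \(t>t_0\) and large \(|x|\), an oldest term with extreme center dominates, locally uniformly in \(t\). Thus the zeros stay locally bounded, and their number \(Z(t)\), counted with multiplicity, is finite.

Let \(x_1\) be a zero of \(F(\cdot,t_1)\) of order \(k\). Terms born at time \(t_1\) are \(O(|s|^l)\) for every \(l\) at time \(t_1+s\), on a small complex disc about \(x_1\). By Hurwitz's theorem, \(F(\cdot,t_1+s)\) has exactly \(k\) zeros in that disc for small \(s\). Taylor expansion shows that
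\[
|s|^{-k/2}F(x_1+|s|^{1/2}\xi,\ t_1+s)
\]
tends, locally uniformly in \(\xi\in\mathbb C\), to a nonzero multiple of \(\exp(\pm\partial_\xi^2)\xi^k\) as \(s\to0^\pm\). With the minus sign this is a rescaled Hermite polynomial, which has \(k\) simple real zeros. With the plus sign it has \(k\) simple zeros on the imaginary axis. So there are \(k\) real zeros near \(x_1\) just before \(t_1\), and \(k\bmod2\) just after.

Near a source \((\mu,t_1)\), the sum \(F_0\) of the older terms does not vanish. If the new term is \(b\,\Phi(x-\mu,s)\), any new zeros solve \(\log|F_0|-\log(|b|\Phi)=0\), where we absorb into \(F_0\) the other terms born at \(t_1\). The left side has positive second derivative for small \(s>0\). Hence at most two zeros are created.

Let \(Y(t)\) be \(Z(t)\) minus twice the number of sources earlier than \(t\). At every time, \(Y\) is locally constant to the left, and to the right it is smaller by at least twice the number of multiple zeros. In particular, \(Y\) is nonincreasing. Just after \(t_0\) all terms have equal widths, so Descartes' rule for exponential sums gives \(Y<0\). Since \(Y\ge-2m\), both claims follow. Q.E.D.

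The next lemma bounds a solution backward in time, with no assumption on its lateral boundary values.

**Lemma 2:** For each \(b_0\) there is a \(\delta>0\) with the following property. Let \(u\) be smooth near \(R=[-1,1]\times[-1,0]\), analytic in \(x\), and satisfy
\[
u_t=u_{xx}+bu_x,\qquad |b|\le b_0\ \text{ on }R.
\]
Let \(n_0(c)\) count the \(x\in[-1,1]\) with \(u(x,0)=c\). Let \(n_1(c)\) count the points of \(R\) with \(u=c\) and \(u_x=0\). Suppose that \(|u(x,0)|<1\) for some \(x\in[-1,1]\), and that
\[
\int_{-4}^4(n_0+n_1)\,dc\le\delta.
\]
Then \(|u|\le4\) on \([-1/2,1/2]\times[-1,0]\).

*Proof:* Constants depend only on \(b_0\), and we take \(\delta<1/2\).

1\) The hypothesis on \(n_0\) gives \(|u(\cdot,0)|\le1+\delta\) and \(\int_{-1}^1|u_x(x,0)|\,dx\le\delta\). Choose \(c_0\in(3,4)\) with \(n_1(c_0)=n_1(-c_0)=0\).

Let \([t_*,0]\subset[-1,0]\) be the largest interval ending at \(0\) on which \(|u(0,t)|\le2\). For \(t\) in it, let \((x_-(t),x_+(t))\) be the component of \(\{x\in(-1,1):|u|<c_0\}\) containing \(0\). By the implicit function theorem, \(x_\pm\) are Lipschitz, and \(x_\pm'=-u_t/u_x\) when \(|x_\pm|<1\). Define
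\[
E(t)=\int_{x_-}^{x_+}|u_x|\varphi\,dx,\qquad \varphi=(1-x^2)^2.
\]

2\) Let \(S(t)\) be the sum of \(|u_t|\) over the critical points of \(u(\cdot,t)\) in \((x_-,x_+)\). At such points \(u_t=u_{xx}\). Those contributing to \(S\) therefore form countably many smooth arcs, along which \(du/dt=u_t\ne0\). Changing variables on each arc gives
\[
\int_{t_*}^0S\,dt\le\int_{-4}^4n_1\,dc\le\delta.
\]

3\) The function \(E\) is Lipschitz. Differentiate it at a time when \(u(\cdot,t)\) is nonconstant, and integrate \(\operatorname{sgn}(u_x)u_{tx}\varphi\) by parts between consecutive zeros of \(u_x\). The interior boundary terms total at least \(-2S\). At \(x_\pm\) the boundary term cancels the contribution of the moving endpoint, or else \(\varphi=0\). Thus, for almost every such time,
\[
E'\ge-2S-\int_{x_-}^{x_+}\big(\partial_x|u_x|+b|u_x|\big)\varphi'
\ge-2S+\int_{x_-}^{x_+}|u_x|(\varphi''-b\varphi').
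\]
The second inequality uses \(\varphi'(x_+)\le0\le\varphi'(x_-)\).

The function \(\varphi''-b\varphi'\) is positive near \(\pm1\), so it is at least \(-C\varphi\). Hence \(E'\ge-2S-CE\). This also holds almost everywhere among the times at which \(u(\cdot,t)\) is constant, since there \(E\) takes its minimum value \(0\). Integrating from \(t\) to \(0\) gives \(E(t)\le3e^C\delta\).

4\) The variation of \(u(\cdot,t)\) on \([-1/2,1/2]\cap(x_-,x_+)\) is therefore at most \(C\delta\). Since \(|u(0,t)|\le2\) and \(c_0>3\), for small \(\delta\) the component contains \([-1/2,1/2]\).

Fix a smooth probability density \(\psi\) supported in \((-1/2,1/2)\). Then
\[
\Big|\frac d{dt}\int u\psi\Big|=\Big|\int u_x(b\psi-\psi')\Big|\le C\delta.
\]
It follows that \(|u(0,t)|\le1+C\delta<2\) on \([t_*,0]\). By continuity \(t_*=-1\), which proves the lemma. Q.E.D.

**Proposition A:** There are absolute constants \(C,C_0,C_1,\ldots\) with the following property. Let \(A\) be a quotient of size \(m\), let \(\varepsilon>0\), and tile \(\mathbb R\) by intervals of length \(\ell\). For all but at most \(Cm\) tiles \(I\),
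\[
\inf_I|A|<\varepsilon\quad\Longrightarrow\quad
\sup_I|A^{(k)}|\le C_k\varepsilon\ell^{-k}\ \text{ for every }k\ge0. \tag{1}
\]

*Proof:* A failure of (1) on a tile persists for sufficiently close approximants. By the limit construction we may therefore assume \(Q=\sum_jG_j\) and \(P=\sum_j\beta_jG_j\), with at most \(m\) Gaussians \(G_j=e^{q_j}\). Merging proportional terms makes the sources distinct. We may also take \(\varepsilon=1\).

Put \(h=2\ell/a\), where \(a\) is the absolute constant chosen in step 4). Let \(y\) range over the midpoints of the tiles, and let \(I_y=[y-h,y+h]\). These intervals have bounded overlap. We shall discard \(O(m)\) midpoints three times.

1\) *Comparing the denominator with one Gaussian.* The curve \(\omega=(\sqrt{G_j/Q})_j\) lies on the unit sphere. By Lemma 1, applied to the Gaussians \(\sqrt{G_j}\), it meets almost every hyperplane through the origin at most \(2m\) times. A random hyperplane separates two unit vectors with probability equal to their angle divided by \(\pi\). So the curve has length at most \(2\pi m\). Discard those \(y\) for which its length over \(I_y\) exceeds \(1/8\).

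For a remaining \(y\), let \(J\) be the set of \(j\) such that
\[
|\omega_j(y\pm h)-\omega_j(y)|\le\omega_j(y)/2\quad\text{for both signs.}
\]
Then \(\sum_{j\notin J}\omega_j(y)^2\le1/8\). The triangle inequality gives \(\sum_{j\notin J}\omega_j^2\le1/4\) on \(I_y\). With \(Q_J=\sum_{j\in J}G_j\), this says that \(Q\le\frac43Q_J\) on \(I_y\).

Put \(d_j=q_j-q_j(y)\). For \(j,k\in J\), the quadratic \(d_j-d_k\) vanishes at \(y\) and has modulus at most \(\log9\) at \(y\pm h\). The same bound then holds throughout \(I_y\). Define
\[
q=\log Q_J(y)+\sum_{j\in J}\frac{G_j(y)}{Q_J(y)}\,d_j,\qquad \Gamma=e^q.
\]
Jensen's inequality and the preceding bounds give
\[
\Gamma\le Q\ \text{ on }\mathbb R,\qquad Q\le12\,\Gamma\ \text{ on }I_y. \tag{2}
\]

2\) *Local coordinates.* Let \((\mu,-v)\) be the source of \(\Gamma\). Since \(q''\) is an average of the \(q_j''\), this source is no earlier than the earliest source of \(Q\). For \(|\xi|\le1\) and \(-1\le\tau\le0\), put \(z=y+h\xi\), \(\theta=h^2\tau\), and
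\[
\Psi_y(\xi,\tau)=\Big(\mu+\frac{v(z-\mu)}{v-\theta},\ \frac{v\theta}{v-\theta}\Big).
\]
Let \(B_y\) be the image of this map. It lies in \(t>-v\), so \(Q>0\) on it.

If \(F\) solves the heat equation, then \(U=F/\Gamma\) satisfies
\[
U_t=U_{xx}-\frac{x-\mu}{v+t}\,U_x.
\]
The chain rule shows that \(\widetilde F=(F/\Gamma)\circ\Psi_y\) solves \(\widetilde F_\tau=\widetilde F_{\xi\xi}\). This is Appell's transformation [17]. The map \(\Psi_y\) takes horizontal lines to horizontal lines, and \(\Psi_y(\xi,0)=(y+h\xi,0)\).

3\) *The sets \(B_y\) have bounded overlap.* This is clear at \(t=0\). Let \((x_1,t_1)\in B_y\cap B_{y'}\) with \(t_1<0\), and mark the data belonging to \(y'\) with a bar. Put \(g(x)=(x-x_1)^2/(4t_1)\).

Direct calculation shows that \(q-g\) has its minimum at \(z\), and has second derivative \(1/(2|\theta|)\ge1/(2h^2)\). Thus
\[
(q-g)(\bar z)-(q-g)(z)\ge\frac{(z-\bar z)^2}{4h^2}.
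\]
Add the symmetric inequality for \(\bar q\), and use (2):
\[
\frac{(z-\bar z)^2}{2h^2}\le[q(\bar z)-\bar q(\bar z)]+[\bar q(z)-q(z)]\le2\log12.
\]
Hence \(|y-y'|<6h\), which proves the claim. Discard the \(O(m)\) midpoints for which \(B_y\) contains a source of \(Q\).

4\) *Bounds for the denominator.* Now \(\widetilde Q\) is a positive solution of the heat equation on \([-1,1]\times[-1,0]\), and \(1\le\widetilde Q(\cdot,0)\le12\). Integration by parts gives
\[
\frac d{d\tau}\int_{-1}^1\widetilde Q\cos\frac{\pi\xi}2\,d\xi
\ge-\frac{\pi^2}4\int_{-1}^1\widetilde Q\cos\frac{\pi\xi}2\,d\xi.
\]
So this integral is bounded by an absolute constant for \(-1\le\tau\le0\). By the interior estimate, each derivative of \(\widetilde Q\) has an absolute bound on \([-1/3,1/3]\times[-1/9,0]\). In particular, there is an absolute \(a\in(0,1/3]\) such that \(\widetilde Q\ge1/2\) on \(R_a=[-a,a]\times[-a^2,0]\).

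On \(R_a\), the function \(u=\widetilde P/\widetilde Q\) satisfies \(u_\tau=u_{\xi\xi}+bu_\xi\), where \(b=2\widetilde Q_\xi/\widetilde Q\) has an absolute bound.

5\) *Bounds for the quotient.* Rescale \(R_a\) parabolically to the rectangle of Lemma 2, and let \(n_0^y,n_1^y\) be the corresponding counting functions. They count, respectively, zeros of \(P-cQ\) at time \(0\) and multiple zeros of \(P-cQ\), all lying in \(B_y\).

Lemma 1 applies to \(P-cQ\) for all but finitely many \(c\), because the older terms of \(Q\) are positive at each later source. By step 3),
\[
\sum_y\int_{-4}^4(n_0^y+n_1^y)\,dc\le Cm.
\]
Discard those \(y\) for which the integral exceeds the \(\delta\) of Lemma 2.

Suppose \(|A|<1\) somewhere in a remaining tile. Lemma 2 gives \(|u|\le4\) on \([-a/2,a/2]\times[-a^2,0]\), so \(\widetilde P=u\widetilde Q\) is bounded there. The interior estimate bounds each \(\xi\)-derivative of \(\widetilde P\), and hence of \(u\), at \(\tau=0\) and \(|\xi|\le a/4\). This segment is exactly the tile. Rescaling gives (1). Q.E.D.

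The second ingredient is an approximation theorem with a prescribed denominator.

**Proposition B:** Let \(Q\) be a sum of at most \(m\) Gaussians. Let \(f\in C^{r+1}(\mathbb R)\) satisfy \(|f^{(k)}|\le1\) for \(k\le r+1\). There is a quotient \(B=P_0/Q\) of size \(Cm\) such that
\[
|B-f|\le Cm^{-r-1/2}\quad\text{on }[0,1],
\]
where \(C\) depends only on \(r\).

*Proof:* We may assume that \(m\) is large. Write \(Q=\sum_jG_j\), \(G_j=e^{q_j}\) and \(w_j=G_j/Q\). Let \(T_y\) be the Taylor polynomial of \(f\) of degree \(r\) at \(y\). Set
\[
D=14r+8,\qquad L=\lfloor m^{1/(D+6)}\rfloor,\qquad n=L^D,\qquad \rho=L/n,
\]
\[
\sigma=1/(nL^2),\qquad \gamma=m^{-r-2},\qquad d=2(D+6)(r+2).
\]
Then \(\rho^{r+1}\le Cm^{-r-1/2}\) and \(L^{-d/2}\le C\gamma\).

1\) *Classifying the rules.* Divide \([0,1]\) into \(L\) equal closed intervals, and repeat to depth \(D\). This gives a tree with \(n\) leaves. Say that rule \(j\) *fires* on an interval if \(w_j\ge\gamma\) somewhere on it. An interval is *crowded* for \(j\) if \(j\) fires on at least five of its children. A leaf is *private* for \(j\) if \(j\) fires on it and none of its ancestors is crowded for \(j\). Each rule has at most \(4^D\) private leaves.

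2\) *Private leaves.* Fix \(j\), and let \(x_i\) be the centers of its private leaves. Put
\[
\chi_i=1-\big(1-e^{-(x-x_i)^2/\rho^2}\big)^d,\qquad
\psi_j=\prod_i(1-\chi_i),\qquad
p_j=\sum_iT_{x_i}\chi_i\prod_{l<i}(1-\chi_l).
\]
We have \(0\le\psi_j\le1\) and \(|\psi_j^{(k)}|\le C_k\rho^{-k}\). On the private leaves, \(\psi_j\le L^{-2d}\le C\gamma\).

Since \(\chi_i\le d\,e^{-(x-x_i)^2/\rho^2}\), Taylor's theorem and telescoping give \(|p_j-f(1-\psi_j)|\le C\rho^{r+1}\). Put \(P_1=\sum_jp_jG_j\) and \(R=\sum_j\psi_jG_j\). Then \(P_1/Q\) has size \(Cm\), and
\[
|P_1-f(Q-R)|\le C\rho^{r+1}Q. \tag{3}
\]
It remains to approximate \(fR\).

3\) *Windows.* We use an approximate partition of unity by Gaussians, as in [11]. Let \(y\) range over the multiples of \(\sigma/\log m\) within distance \(\sigma\log m\) of \([0,1]\), and put
\[
W_y(x)=\frac{e^{-(x-y)^2/\sigma^2}}{\sqrt\pi\,\log m},\qquad
U_y=[y-\sigma\log m,\ y+\sigma\log m].
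\]
Poisson summation gives \(\sum_yW_y=1+O(e^{-\log^2m})\) on \([0,1]\). Also \(W_y\le e^{-\log^2m}\) outside \(U_y\), and each \(U_y\) meets at most two leaves.

4\) *Grouping rules in a window.* Fix \(y\). Retain rule \(j\) if it fires on a leaf that meets \(U_y\) and is not private for \(j\). Every other rule satisfies \(\psi_jw_j\le C\gamma\) on \(U_y\cap[0,1]\).

Label each retained rule by a crowded ancestor \(J\) of such a leaf, together with three pairwise nonadjacent children of \(J\) on which the rule fires. There are at most \(2DL^3\) labels.

Let \(j,k\) have the same label, and put \(\Delta=q_j-q_k\). Each of the three children contains a point where \(\Delta\ge\log\gamma\) and a point where \(\Delta\le-\log\gamma\). It therefore contains a point where \(|\Delta|\le|\log\gamma|\). These three points are at least \(|J|/L\ge1/n\) apart. Since \(\Delta\) is quadratic and \(U_y\) lies within distance \(|J|\) of \(J\), interpolation gives
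\[
|\Delta''|\le Cn^2\log m,\qquad |\Delta'|\le CnL\log m\ \text{ on }U_y. \tag{4}
\]

5\) *Compressing each group.* In a group of \(s\) rules with one label, choose \(k\) with \(G_k(y)\) largest, and let \(H=\sum_j\psi_je^{q_j-q_k}\), summed over the group. By (4), each exponent is at most \(1\) on \(U_y\). Therefore
\[
|H^{(l)}|\le Cs(nL\log m)^l\quad\text{on }U_y,\qquad l\le d.
\]
The Taylor polynomial \(H_y\) of \(H\), of degree \(d-1\) at \(y\), has error at most \(Cs(\log^2m/L)^d\le Cs\gamma\) on \(U_y\).

Let \(R_y\) be the sum of the terms \(H_yG_k\) over all groups. Since \(G_k\le Q\),
\[
|R_y-R|\le Cm\gamma\,Q\ \text{ on }U_y\cap[0,1],\qquad |R_y|\le m^CQ\ \text{ on }[0,1].
\]

6\) *Conclusion.* Put \(P_2=\sum_yW_yT_yR_y\). Steps 3) and 5), together with \(0\le R\le Q\), give on \([0,1]\)
\[
\frac{|P_2-fR|}{Q}\le C(\sigma\log m)^{r+1}+Cm\gamma+m^Ce^{-\log^2m}\le Cm^{-r-1/2}.
\]
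The sum \(P_2\) has at most \(CnL^5\log m\le Cm\) terms, each a Gaussian times a polynomial of bounded degree. By (3), \(P_0=P_1+P_2\) is as required. Q.E.D.

**Proof of Theorem 1:** Apply Proposition A with \(C_r\varepsilon\ell^{-r}=\eta\). For every quotient of size \(m\) this gives
\[
\operatorname{meas}\{x\in\mathbb R:|A|<\varepsilon,\ |A^{(r)}|>\eta\}\le Cm(\varepsilon/\eta)^{1/r}. \tag{5}
\]
Restrict \(A\in\mathcal G_m\) to a line, and multiply numerator and denominator by \(e^{-\Lambda x^2}\) with \(\Lambda\) large. The result is a quotient of size \(2m\). For the models of Remark 1 it has size \(O(m)\).

By polarization, \(D^\alpha\) is a fixed linear combination of finitely many \(r\)th directional derivatives. Where \(|D^\alpha A|>\eta\), one of these exceeds \(\eta/C\) in modulus. Apply (5) on the lines in each of these directions, and use Fubini's theorem. Q.E.D.

**Proof of Theorem 2:** The case \(f=0\) is Theorem 1. Otherwise, the same reduction and rescaling leave us with a quotient \(A=P/Q\) of size \(O(m)\) on \([0,1]\), and a target as in Proposition B. We may assume that \(m\) is large, at the cost of increasing \(C\). We may also assume \(\eta\ge m^{-1/8}\), since otherwise the bound is trivial. Let \(B\) be given by Proposition B.

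1\) Because the denominators agree, \(A-B\) has size \(Cm\). Where \(|A-f|<\varepsilon\), we have \(|A-B|<\varepsilon+Cm^{-r-1/2}\). By (5), the part of this set on which \(|(A-B)^{(r)}|>\eta/2\) has measure at most
\[
C\big((m^r\varepsilon+m^{-1/2})/\eta\big)^{1/r}.
\]

2\) Put
\[
\ell=m^{-1}(m^{-1/8}/\eta)^{1/r}\le m^{-1},\qquad
\ell'=\ell\,m^{-1/(8r)},\qquad k=r+8r(r+1).
\]
Since \(B\) is bounded on \([0,1]\), Proposition A gives \(|B^{(k)}|\le C\ell^{-k}\) on tiles that lie in \([0,1]\) and cover it up to measure \(Cm\ell\).

Let \(x\) belong to such a tile, and let \(J\) be a subinterval of the tile of length \(\ell'\) containing \(x\). Taylor's theorem and equivalence of norms on polynomials give
\[
\sup_J|g^{(r)}|\le C\Big((\ell')^{-r}\sup_J|g|+(\ell')^{k-r}\sup_J|g^{(k)}|\Big).
\]
Take \(g=B-T_x\), for which \(\sup_J|g|\le Cm^{-r-1/2}\). Then
\[
|B^{(r)}(x)-f^{(r)}(x)|\le C\eta\,(m^{-1/4}+m^{-7/8})\le\eta/2.
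\]
The two exceptional sets together satisfy the stated bound. Q.E.D.

**Proof of Theorem 3:** Let \(\Omega\) be a finite set of multi-indices closed under decreasing coordinates. Apply the limit construction in each variable, with denominator \(e^{-|X|^2}\). It shows that every polynomial with exponents in \(\Omega\) is a \(C^r(K)\) limit of standard systems with \(|\Omega|+1\) rules.

Let \(V_k(s)=\cos(k\arccos s)\) be the Chebyshev polynomial. On \([-1/2,1/2]\),
\[
V_k^{(r)}(s)=k^r(1-s^2)^{-r/2}\cos(k\arccos s-r\pi/2)+O(k^{r-1}).
\]
For large \(k\), therefore, \(|V_k^{(r)}|\ge k^r/4\) on a subset whose measure is bounded below. Take \(k=\lfloor m/3\rfloor\).

1\) Approximate \((\varepsilon/2)V_k(2x_1/\ell-1)\), where \(\ell=\min\{1,c'm(\varepsilon/\eta)^{1/r}\}\) and \(c'\) is small. On a subset of \(\{x_1\le\ell\}\) of measure at least a constant times \(\ell\), this polynomial has modulus at most \(\varepsilon/2\) and \(r\)th derivative of modulus at least \(2\eta\).

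2\) Let \(d\) be the largest integer with \((d+1)^N\le m/3\). Jackson's theorem gives a polynomial \(p\), of degree at most \(d\) in each variable, with
\[
\sup_K|p-f|=o(d^{-rN})=o(m^{-r}).
\]
For large \(m\), both polynomials \(p\pm\frac12\delta m^{-r}V_k(2x_1-1)\) have error less than \(\delta m^{-r}\), and both are limits of standard systems with at most \(m\) rules. Their \(r\)th derivatives in \(x_1\) differ by at least \(4c\delta\) on a set of measure at least \(2c\). For one of them, this derivative differs from \(\partial_1^rf\) by at least \(2c\delta\) on a set of measure at least \(c\). A sufficiently close system has the stated properties.

3\) Let \(A=P/Q\) and
\[
G=\exp\Big(-(x_1-1/2)^2/\sigma^2-\sum_{i>1}x_i^2\Big).
\]
Add \(G\) with weight \(s\) and consequent \(b/s\). As \(s\to0\), the system tends to \(A+bG/Q\) in \(C^r(K)\). The perturbation is at most \(|b|/\min_KQ\), for every \(\sigma\). As \(\sigma\to0\), \(|\partial_1^r(G/Q)|\) is at least a constant times \(\sigma^{-r}\) on a slab of width proportional to \(\sigma\). Its \(L^p\) norm therefore diverges when \(p>1/r\).

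4\) We encode the oscillations in \(T\), in the manner of [10]. Start from a function in \(C_0^\infty(\mathbb R)\) with values in \([0,1/2]\) that equals \(1/2\) on \([0,2]\). Choose intervals \([z_k,z_k+\ell_k]\) with disjoint neighborhoods in \((0,1)\). Add smooth perturbations supported in these neighborhoods so that
\[
T(z_k+\ell_kx)=\tfrac12+a_k\sin kx,\qquad 0\le x\le1.
\]
If the \(a_k>0\) are small enough, \(T\) is smooth and takes values in \([0,1]\).

Put \(b=1/(2ka_k)\). Give the rule \(T(1+x)\) weight one and consequent \(-b\). Give the rule \(T(z_k+\ell_kx)\) weight \(s\) and consequent \(b/s\). As \(s\to0\), their weighted average tends to \(k^{-1}\sin kx\) in \(C^1[0,1]\). These functions tend to zero uniformly, whereas \(\cos kx\) does not tend to zero in measure. Q.E.D.
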